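# Which Cyclic Role Chains Can Be Rewritten into SHACL? A Classification for OWL EL⁻ Role Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHACL validation in the presence of an ontology can sometimes be reduced to plain validation, by rewriting the shapes once and independently of the data. Oudshoorn, Gorczyca and Arndt propose such a rewriting for acyclic OWL EL⁻ ontologies and remark that cycles can be handled by recursive shapes. We show that this fails for role axioms: three chain axioms on a cycle already defeat stratified recursive SHACL.

We then classify all sets of OWL EL⁻ role axioms, that is, axioms $q\circ p\sqsubseteq p$ and $q\sqsubseteq p$ with arbitrary cycles. Such a set admits rewritings exactly when it avoids one forbidden pattern. In that case, unfolding the axioms to an explicit depth gives non-recursive rewritings, so recursion never helps. Deciding rewritability is coNP-complete, and takes polynomial time if there are no axioms $q\sqsubseteq p$. With path expressions written out, our rewritings have doubly exponential size, and we prove that non-recursive SHACL cannot do better in general.

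## 1 Introduction

SHACL [1] is the W3C language for constraints on RDF graphs. When a graph comes with an OWL ontology, the constraints should also see the facts that the ontology implies. Oudshoorn, Gorczyca and Arndt [2] achieve this without a reasoner. They compile an ontology in the fragment OWL EL⁻ into the shapes, replacing each property by a property path. They assume that the ontology is acyclic, and suggest that cycles only require stratified recursive shapes in the output.

To see what cycles do, consider two chain axioms.

```
:p owl:propertyChainAxiom ( :q :p ) .
:q owl:propertyChainAxiom ( :p :q ) .
```

No recursion is needed here, since `:p` can be replaced by the path $p\cup(p\cup q)^*\cdot q\cdot p$. Now make the cycle one step longer.

```
:p owl:propertyChainAxiom ( :q :p ) .
:q owl:propertyChainAxiom ( :r :q ) .
:r owl:propertyChainAxiom ( :p :r ) .
```

We will see that the constraint "has a `:p`-value in class `:B`" now has no rewriting, even with stratified recursion. This raises our question: *which cyclic OWL EL⁻ role axioms can be compiled into SHACL, can they be recognised, and how large is the result?*

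Earlier SHACL rewritings [3,4,5] concern ontology languages without role chains. For cyclic concept axioms, Carral et al. [6] give a sufficient condition for rewritability into path queries. Chain axioms have mostly been studied for the sake of decidable reasoning, where one needs the chains implying each role to form a regular language. Horrocks, Sattler and Kutz [7,8] ensure this by ordering the roles, which excludes both examples above. Kazakov [9] gives a more liberal sufficient condition, which captures all regular cases once auxiliary roles may be added. These conditions do not decide whether a given set of axioms is regular. A recent system description [10] shows that the conditions in the OWL 2 specification do not even guarantee regularity.

In formal language theory, an axiom $q\circ p\sqsubseteq p$ is an insertion rule of a leftist grammar [11,12]. Without role inclusions, such rules can be parsed by a deterministic pushdown automaton, so decidability of regularity can be derived from Stearns' theorem [13]. Role inclusions make this automaton nondeterministic, and we know of no earlier decision procedure for that case. We borrow two ideas. Testing regularity on words that contain no reducible factor goes back to Ehrenfeucht, Haussler and Rozenberg [14]. The link between regular chain languages and monadic recursion is due to Beeri et al. [15].

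In this paper we answer the question for all OWL EL⁻ role axioms. Our first contribution is a characterisation of the rewritable sets, together with a rewriting for each of them (Theorem 1). The second is the exact complexity of recognising them (Theorem 2). The third is a doubly exponential upper and lower bound on the size of non-recursive rewritings (Theorem 3).

## 2 Preliminaries

*Data Graphs.* A data graph $\mathcal A$ is a finite set of atoms $A(c)$ and $p(c,c')$, where $A$ is a concept name, $p$ is a role name, and $c,c'$ are individuals, also called nodes.

*SHACL.* We use the formalisation of [2]. Path expressions $E$ are built from role names $p$ and their inverses $p^-$ with $\cup$, $\cdot$ and $^*$. Shape expressions are given by

$$\varphi ::= c\mid s\mid A\mid\neg\varphi\mid\varphi\sqcap\varphi\mid{\geq_j}E.\varphi\mid E=E'\mid E\neq E',$$

with $\top$ and $\sqcup$ as abbreviations. A node satisfies ${\geq_j}E.\varphi$ if at least $j$ of its $E$-successors satisfy $\varphi$. It satisfies $E=E'$ if its two sets of successors are equal, and $E\neq E'$ if they are disjoint.

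A *shapes graph* consists of constraints $s\gets\varphi$, at most one per shape name $s$, and targets $s(c)$, $s(A)$ or $s(\exists r.\top)$, where $r$ is a role name or its inverse. A data graph *validates* it if every targeted node satisfies the corresponding shape.

Shapes graphs are non-recursive unless we say otherwise. *Stratified* shapes graphs allow recursion that does not pass through negation, and are evaluated by least fixed points. The *size* of a shapes graph is its number of symbols, where path expressions are written out and each number counts as one symbol.

## 3 Role Axioms in OWL EL⁻

An OWL EL⁻ TBox $\mathcal T$ consists of concept axioms, which derive only concept atoms, and a *role box* $\mathcal R$. The role box is a finite set of *chain axioms* $q\circ p\sqsubseteq p$ and *inclusions* $q\sqsubseteq p$ between role names. For a chain axiom we say that $p$ *absorbs* $q$. We write $\mathcal A_{\mathcal T}$ for the closure of $\mathcal A$ under the axioms of $\mathcal T$.

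Let $\Sigma$ be the set of role names in $\mathcal R$, and let $n=|\Sigma|$. We spell paths *backwards*, from object to subject. A chain axiom then becomes the rule $p\to pq$, and an inclusion becomes the rule $p\to q$. Let $L_p\subseteq\Sigma^+$ be the set of words derivable from $p$. By induction on derivations, $p(c,c')\in\mathcal A_{\mathcal R}$ iff some path from $c$ to $c'$ in $\mathcal A$ spells a word of $L_p$. We call $\mathcal R$ *regular* if every $L_p$ is regular.

We assume that the inclusions alone form no cycle. This loses nothing. Roles on such a cycle can be merged in polynomial time, and the original languages are recovered by replacing each letter by any of the roles it stands for. Cycles that involve chain axioms are unrestricted.

Let $\leq$ be the reflexive-transitive closure of the inclusions. For $p\in\Sigma$ and $S\subseteq\Sigma$, put

$$\Gamma_p=\{e\mid e\leq q\text{ for some }q\text{ absorbed by }p\},\qquad \Gamma_S=\bigcup_{a\in S}\Gamma_a,$$

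$${\uparrow}S=\{q\mid q\geq a\text{ for some }a\in S\},\qquad K_p=\Big(\bigcup_{p\text{ absorbs }q}L_q\Big)^*.$$

The sets $\Gamma_p$ and $\Gamma_S$ are downward closed. The language $K_p$ contains $\Gamma_p^*$ and is closed under the rules. Moreover,

$$L_p=\Big(\{p\}\cup\bigcup_{q\sqsubseteq p\,\in\,\mathcal R}L_q\Big)\cdot K_p.\tag{1}$$

The *dependency graph* has vertex set $\Sigma$. It has a *chain edge* from $p$ to $q$ whenever $p$ absorbs $q$, and an *inclusion edge* from $p$ to $q$ whenever $q\sqsubseteq p\in\mathcal R$.

## 4 Combining SHACL and Cyclic Role Axioms

**Definition 1.** A *rewriting* of a shapes graph for $\mathcal T$ is a shapes graph that is validated by a data graph $\mathcal A$ exactly when the original is validated by $\mathcal A_{\mathcal T}$. We call $\mathcal T$ *rewritable* if every non-recursive shapes graph has a non-recursive rewriting.

A cycle in the dependency graph can act as a counter: one part of a path runs around the cycle many times, and another part uses up these rounds. The following pattern describes when this happens.

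**Definition 2.** A set $S\subseteq\Sigma$ is a *component* if it induces a strongly connected subgraph with at least one edge, and no edge leads from $S$ to ${\uparrow}S\setminus S$. A pair $ef$ of letters from $\Gamma_S$ is *$S$-reducible* if $e\leq g$ and $f\in\Gamma_g$ for some $g\in\Gamma_S$.

An *obstruction* is a component $S$ together with a word $v\in\Gamma_S^+$ such that

1. no two adjacent letters of $vv$ form an $S$-reducible pair, and
2. there is no $a\in S$ with $v\in\Gamma_a^*$.

Components may overlap, and they need not be maximal strongly connected sets.

**Example 1.** In the three-role example of the introduction, $S=\{p,q,r\}$ is a component. Its reducible pairs are $pq$, $qr$ and $rp$, so $v=prq$ gives an obstruction.

In the two-role example, both $pq$ and $qp$ are reducible. Condition 1 forces $v$ to be a power of one letter, and then Condition 2 fails.

If we add $e\circ p\sqsubseteq p$ and $f\circ q\sqsubseteq q$ to the two-role example, then $(\{p,q\},ef)$ is an obstruction. Suppose we also add a role $t$ that absorbs every role, with $p\sqsubseteq t$ and $t\circ q\sqsubseteq q$. Then $\{p,q\}$ is no longer a component. Every component now contains $t$, so there is no obstruction.

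Our rewriting unfolds equation (1) a bounded number of times.

**Definition 3.** Let $L_p^0=\emptyset$, and for $h\geq1$ let

$$L_p^h=\Big(\{p\}\cup\bigcup_{q\sqsubseteq p\,\in\,\mathcal R}L^h_q\Big)\cdot\Big(\bigcup_{p\text{ absorbs }q}L_q^{h-1}\Big)^*.$$

Since the inclusions form no cycle, this defines a regular expression for a subset of $L_p$. We will show the following.

**Theorem 1.** *Let $\mathcal R$ be an OWL EL⁻ role box with $n$ role names, and let $N=(n^2+1)^n+1$. The following are equivalent.*

1. *$\mathcal R$ is rewritable.*
2. *Every non-recursive shapes graph has a stratified rewriting for $\mathcal R$.*
3. *$\mathcal R$ is regular.*
4. *$\mathcal R$ has no obstruction.*
5. *$L_p=L_p^N$ for every $p\in\Sigma$.*

The equivalence of the first three items is routine. The substance lies in items 4 and 5. For TBoxes that also have concept axioms, we obtain the following.

**Corollary 1.** *Let $\mathcal T$ be an OWL EL⁻ TBox with role box $\mathcal R$. If $\mathcal R$ has an obstruction, then some non-recursive shapes graph has no stratified rewriting for $\mathcal T$. If $\mathcal R$ has none and the concept axioms alone are rewritable, then $\mathcal T$ is rewritable.*

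Rewritings for acyclic concept axioms are given in [2].

## 5 Rewriting Techniques

We first describe what may follow a given prefix of a word in $L_p$. For a walk $\alpha$ in the dependency graph with vertices $p_0,\dots,p_l$, let

$$[\alpha]=K_{p_l}\cdots K_{p_1}K_{p_0}.$$

One may think of $\alpha$ as a stack with $p_l$ on top. Unfolding (1) along inclusions gives, for every letter $e$,

$$ev\in L_p\iff v\in[\beta]\text{ for some walk }\beta\text{ from }p\text{ to }e\text{ without chain edges.}\tag{2}$$

The chain edges cut a walk into *frames*, each with at most $n$ vertices. The last vertices of the frames form the *spine* $c_1\cdots c_j$ of the walk. Every vertex of the $i$-th frame is $\geq c_i$, and $c_{i+1}\in\Gamma_{c_i}$.

We say that $c_1\cdots c_j$ is *lifted from* a word $e_1\cdots e_m$ if there are positions $1=t_1<\dots<t_j\leq m$ with $c_i\geq e_{t_i}$ for all $i$. The $i$-th frame then *sits at* position $t_i$.

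**Lemma 1.**

*(a) If $\alpha$ is a walk from $p$ with spine $u$, and $v\in[\alpha]$, then $uv\in L_p$.*

*(b) Let $\alpha$ be a walk from $p$ with spine $c_1\cdots c_j$, and let $ev\in[\alpha]$ for a letter $e$. Then $v\in[\alpha']$ for a walk $\alpha'$ from $p$ with spine $c_1\cdots c_{i-1}\,a\,e$, where $i\leq j$ and $a\geq c_i$.*

*(c) If $uv\in L_p$ and $u$ is nonempty, then $v\in[\alpha]$ for a walk $\alpha$ from $p$ whose spine is lifted from $u$.*

*Proof.* (a) We use induction on $\alpha$. For a single vertex, $pK_p\subseteq L_p$. Otherwise, let the first edge lead to $q$, and let $u'$ be the spine of the remaining walk. By induction, $v=v'z$ with $u'v'\in L_q$ and $z\in K_p$. For an inclusion edge, $u=u'$ and $uv\in L_qK_p\subseteq L_p$. For a chain edge, $u=pu'$ and $uv\in pK_p\subseteq L_p$.

(b) Factorise $ev$ according to $[\alpha]$. The first nonempty factor lies in $K_a$ for a vertex $a$ of some frame $i$. It begins with a word $ev'\in L_q$, where $a$ absorbs $q$. By (2), $v'\in[\beta]$ for a walk $\beta$ from $q$ to $e$ without chain edges. Let $\alpha'$ follow $\alpha$ up to $a$, take the chain edge to $q$, and continue along $\beta$.

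(c) Apply (2) to the first letter of $u$, and (b) to each further letter. ∎

We can now show that obstructions are harmful. The last condition in the definition of a component ensures that no other way of parsing the word escapes from $S$.

**Lemma 2.** *If $\mathcal R$ has an obstruction, then it is not regular.*

*Proof.* Let $(S,v)$ be an obstruction and $a\in S$, and suppose that $L_a$ is regular. Take a closed walk from $a$ that stays in $S$ and visits all of $S$. Let $u_j\in S^+$ be the spine of its $j$-fold repetition. By Lemma 1(a), $u_jz\in L_a$ for all $z\in\Gamma_S^*$ with $|z|\leq j$. As $L_a$ has finitely many left quotients, one quotient arises from infinitely many $u_j$. Hence some $u=u_j$ satisfies $u\Gamma_S^*\subseteq L_a$.

Let $i>n|u|$. By Lemma 1(c), $v^i\in[\alpha]$ for a walk $\alpha$ from $a$ whose spine is lifted from $u$. This walk has at most $n|u|$ vertices, all in ${\uparrow}S$. Since $S$ is a component, the walk stays in $S$. So $v^i$ is a product of at most $n|u|$ factors, each in $K_b$ for some $b\in S$.

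Such a factor is a product of words from languages $L_q$ with $q\in\Gamma_b$. Suppose one of these words begins with two letters $ef$. By (2), there is a $g$ with $e\leq g\leq q$ and $f\in\Gamma_g$. Then $g\in\Gamma_S$, so $ef$ is $S$-reducible, contrary to Condition 1.

The factor therefore lies in $\Gamma_b^*$. By Condition 2 it misses a letter of $v$, so it is shorter than $v$. This gives $i|v|\leq n|u||v|$, a contradiction. ∎

For the converse, we show that $n$ roles of a component can do the work of any number of rounds through it.

**Lemma 3.** *Suppose $\mathcal R$ has no obstruction. Let $S$ be a component, let $\gamma$ be a walk in $S$, and let $z\in[\gamma]$. Then $z\in[\gamma']$ for a walk $\gamma'$ in $S$ that has the same end points as $\gamma$ and a spine of length at most $n^2$.*

*Proof.* The word $z$ is derivable from a word over $\Gamma_S$. Let $z'$ be a shortest such word. No two adjacent letters $ef$ of $z'$ are $S$-reducible, since we could otherwise replace them by a single letter $g\in\Gamma_S$ that derives $ef$.

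Cut $z'$ from left to right into blocks $B_1,B_2,\dots$, each as long as possible subject to lying in $\Gamma_a^*$ for some $a\in S$. Suppose that $B_i$ and $B_j$ begin with the same letter, where $i<j$, and put $v=B_i\cdots B_{j-1}$. Every adjacent pair of $vv$ occurs in $z'$. Also, $v$ contains the letters of $B_i$ and the first letter of $B_{i+1}$, and by maximality these lie in no single $\Gamma_a$ with $a\in S$. So $(S,v)$ would be an obstruction.

Hence there are at most $n$ blocks, and $z\in K_{a_1}\cdots K_{a_n}$ for some $a_1,\dots,a_n\in S$. Let $\gamma'$ run from the start of $\gamma$ through $a_n,\dots,a_1$ to the end of $\gamma$, along shortest paths in $S$. It has at most $(n+1)(n-1)$ edges, and $z\in[\gamma']$. ∎

The new walk may use other roles than the old one. We therefore need enough repetition in the old spine to lift the new spine from it.

**Lemma 4.** *Suppose $\mathcal R$ has no obstruction. Let $\alpha$ be a walk with spine $c_1\cdots c_{N+1}$, and let $v\in[\alpha]$. Then $v\in[\alpha']$ for a walk $\alpha'$ with the same end points whose spine has length at most $N$ and is lifted from $c_1\cdots c_{N+1}$, with its last frame sitting at position $N+1$.*

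*Proof.* Put $k=n^2+1$. Every word of length at least $k^j$ over at most $j$ letters has a factor consisting of $k$ nonempty blocks with the same set of letters. Indeed, cut the word into $k$ parts of length at least $k^{j-1}$. Either each part contains all letters of the word, or we apply induction on $j$ to a part that misses one.

The word $c_2\cdots c_N$ has length $k^n$, so it has such a factor $c_i\cdots c_{i'}$. Let $X$ be the set of letters of this factor. Let $\gamma$ be the part of $\alpha$ from the end of frame $i$ to the end of frame $i'$. All its vertices lie in ${\uparrow}X$.

The letter $c_{i'}$ occurs in the first block and $c_i$ occurs in the last block. So $\gamma$ contains a walk from $c_{i'}$ to $c_i$. Thus $\gamma$ lies in one maximal strongly connected set $S$ of the subgraph induced by ${\uparrow}X$.

This set is a component. If an edge leads from $S$ to some $q\in{\uparrow}S\subseteq{\uparrow}X$, then inclusion edges lead from $q$ back to $S$ within ${\uparrow}X$, and so $q\in S$.

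Apply Lemma 3 to the factor of $v$ that belongs to $[\gamma]$, and replace $\gamma$ by the resulting $\gamma'$. The new walk $\alpha'$ satisfies $v\in[\alpha']$. In the spine, at least $k$ letters have been replaced by at most $k-1$ letters from ${\uparrow}X$. Each block contains all of $X$, so the $s$-th new letter lies above some letter of the $s$-th block. All other spine letters keep their positions. ∎

**Lemma 5.** *If $\mathcal R$ has no obstruction, then $L_p=L_p^N$ for every $p$.*

*Proof.* By Definition 3, $L_p^h$ grows with $h$ and with $p$ in the order $\leq$. Moreover, $L_c^hL_{c'}^{h-1}\subseteq L_c^h$ whenever $c'\in\Gamma_c$ and $h\geq1$.

Fix a word of $L_p$. For each way of writing it as $wv$ with $w$ nonempty, we prove the following by induction on $|w|$.

> There are a walk $\alpha$ from $p$ with spine $c_1\cdots c_j$, where $j\leq N$, and a factorisation $w=u_1\cdots u_j$, such that $v\in[\alpha]$ and $u_i\in L_{c_i}^{N+1-i}$ for all $i$.

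Since $c_{i+1}\in\Gamma_{c_i}$, any such factorisation satisfies

$$u_i\cdots u_{i'}\in L_{c_i}^{N+1-i}\qquad\text{for }i\leq i'\leq j.\tag{3}$$

For empty $v$, this gives $w\in L_{c_1}^N\subseteq L_p^N$, as required.

For $|w|=1$, the claim is (2). For the step, let $v=ev'$. Lemma 1(b) gives a walk from $p$ with spine $c_1\cdots c_{i-1}\,a\,e$ whose language contains $v'$. Factorise $we$ into the pieces

$$u_1,\ \dots,\ u_{i-1},\ \ u_i\cdots u_j,\ \ e.$$

By (3) and $a\geq c_i$, the first $i$ pieces are as required. If $i<N$, the last piece is as required too.

If $i=N$, rename this spine to $c_1\cdots c_{N+1}$ and its pieces to $u_1,\dots,u_{N+1}$. Lemma 4 gives a walk from $p$ to $e$ whose language contains $v'$. Its spine is $c'_1\cdots c'_l$ with $l\leq N$, and its frames sit at positions $1=t_1<\dots<t_l=N+1$. For $s<l$, let $u'_s=u_{t_s}\cdots u_{t_{s+1}-1}$. Using (3), $c_s'\geq c_{t_s}$ and $s\leq t_s$, we get

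$$u'_s\in L_{c_{t_s}}^{N+1-t_s}\subseteq L_{c'_s}^{N+1-s}.$$

The last piece $u'_l=e$ lies in $L_e^{N+1-l}$, because $l\leq N$. ∎

*Proof of Theorem 1.* Lemma 2 gives 3 ⇒ 4, Lemma 5 gives 4 ⇒ 5, and 1 ⇒ 2 is trivial.

For 5 ⇒ 1, let $E_p$ be the mirror image of the expression for $L_p^N$, and let $E_{p^-}$ be the inverse path of $E_p$. For each $r$ in $\Sigma$ or inverse to a role in $\Sigma$, the path $E_r$ defines in $\mathcal A$ the relation that $r$ defines in $\mathcal A_{\mathcal R}$. Replacing $r$ by $E_r$ in all constraints therefore preserves the meaning of every shape expression, including counting, equality and disjointness.

For the targets we use the bridge shapes of [2]. Replace each target $s(\exists r.\top)$ with such an $r$ by a fresh constraint $s'\gets\neg{\geq_1}E_r.\top\sqcup s$, with targets $s'(\exists q.\top)$ and $s'(\exists q^-.\top)$ for all $q\in\Sigma$. These targets cover every node with an $E_r$-successor, since $L_p$ does not contain the empty word.

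For 2 ⇒ 3, take a stratified rewriting of the constraint $s\gets{\geq_1}p.B$ with target $s(A)$. For $w\in\Sigma^+$, let $\mathcal A_w$ be a simple path spelling $w$, with $A$ on its first node and $B$ on its last. We use nodes that the rewriting does not mention, so any individuals it does mention are isolated and behave alike for all $w$. Then $\mathcal A_w$ validates the rewriting iff $w\in L_p$.

Path expressions, the shape constructors and least fixed points over sets of nodes are all definable in monadic second-order logic. Hence $L_p$ is definable in that logic. Every language of finite words so definable is regular, by the Büchi–Elgot–Trakhtenbrot theorem [16]. ∎

*Proof of Corollary 1.* The argument for 2 ⇒ 3 also works for $\mathcal T$, if $A$ and $B$ do not occur in $\mathcal T$. With Lemma 2, this gives the first claim. For the second, $\mathcal A_{\mathcal T}$ arises by closing $\mathcal A$ under $\mathcal R$ and then under the concept axioms. So we rewrite for the concept axioms first, and rewrite the result for $\mathcal R$. ∎

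The paths $E_p$ differ from those of [2] even on acyclic inputs. For $q\circ p\sqsubseteq p$ and $r\circ q\sqsubseteq q$, we obtain $(r^*\cdot q)^*\cdot p$. The expression $(q\cup r)^*\cdot p$ given there also matches $r\cdot p$, which does not imply $p$.

## 6 Complexity and Size

*Deciding Rewritability.* Although the unfolding depth is exponential, obstructions are small.

**Theorem 2.** *Deciding whether an OWL EL⁻ role box is rewritable, or equivalently regular, is coNP-complete. For role boxes without inclusions, it takes polynomial time.*

*Proof.* In an obstruction, $v$ is a closed walk in the graph of pairs that are not $S$-reducible. It can be replaced by a closed walk of length at most $n^2$ through the same letters. So an obstruction can be guessed and checked in polynomial time.

For hardness, take a CNF formula with variables $x_1,\dots,x_k$, where $k\geq2$, and clauses $C_1,\dots,C_m$. We use a *selector* $a_\ell$ and a *token* $z_\ell$ for each literal $\ell$, and a token $y_j$ for each clause. The tokens form the cyclically ordered layers

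$$\{z_{x_1},z_{\neg x_1}\},\ \dots,\ \{z_{x_k},z_{\neg x_k}\},\ \{y_1\},\ \dots,\ \{y_m\}.$$

Each selector or token $r$ has a *cap* $r^+$, with the inclusion $r\sqsubseteq r^+$. The chain axioms are as follows.

- Each cap absorbs every role.
- The selector $a_\ell$ absorbs all selectors, the token $z_\ell$, the cap $z_{\neg\ell}^+$, and each $y_j$ with $\ell\in C_j$.
- Each token absorbs the caps of all selectors, and the caps of all tokens outside the next layer.

A component that contains a cap violates Condition 2. Edges from tokens lead only to caps, so every other component is a set of selectors. Conversely, every nonempty set $S$ of selectors is a component, since no selector has an edge to the cap of a selector.

Let $(S,v)$ be an obstruction. Every $\Gamma_e$ contains all selectors, so no selector follows a letter in $vv$. No cap precedes a letter in $vv$ either. Hence $v$ consists of tokens. By Condition 1, each token is followed by one from the next layer, so $v$ meets every layer.

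If $z_\ell$ occurs in $v$, then $z_\ell^+\notin\Gamma_S$ by Condition 1, so $a_{\neg\ell}\notin S$. As $z_\ell\in\Gamma_S$, it follows that $a_\ell\in S$. Thus $S$ selects exactly one literal per variable. Every $y_j$ lies in $\Gamma_S$, so this assignment satisfies the formula.

Conversely, let $\ell_1,\dots,\ell_k$ be the true literals of a satisfying assignment, and let $S$ consist of their selectors. Put $v=z_{\ell_1}\cdots z_{\ell_k}y_1\cdots y_m$, which is a word over $\Gamma_S$. No letter of $v$ has its cap in $\Gamma_S$, and no token $t$ has a token of the next layer in $\Gamma_t$. This gives Condition 1. Condition 2 holds because each $\Gamma_{a_\ell}$ contains the tokens of only one variable. So the role box is rewritable iff the formula is unsatisfiable.

Finally, suppose there are no inclusions. Let $H$ be the graph on $\Sigma$ with an edge from $e$ to $f$ iff $f\notin\Gamma_e$. An obstruction now amounts to a pair $(S,Z)$ with the following properties:

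- $S$ is strongly connected in the dependency graph and $Z$ is strongly connected in $H$, each with at least one edge;
- $Z\subseteq\Gamma_S$, and $Z\not\subseteq\Gamma_a$ for all $a\in S$.

For each choice of roles $a_0,e_0$, start from $S=Z=\Sigma$ and repeat the following steps until nothing changes. Delete from $S$ every $a$ with $Z\subseteq\Gamma_a$. Delete from $Z$ every role outside $\Gamma_S$. Shrink $S$ and $Z$ to the maximal strongly connected subsets containing $a_0$ and $e_0$, and stop if one of these two roles is gone. No step deletes an element of a pair with the above properties that contains $a_0$ and $e_0$. So such a pair exists iff the process ends in one. ∎

*Size of Rewritings.* The next theorem shows that the doubly exponential size of the unfolding cannot be avoided. Its lower bound applies to every non-recursive rewriting, however it is constructed.

**Theorem 3.**

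*(a) If an OWL EL⁻ role box with $n$ role names is rewritable, then every non-recursive shapes graph of size $M$ has a non-recursive rewriting of size $M\cdot2^{2^{O(n\log n)}}$.*

*(b) For each $k\geq1$, there is a rewritable OWL EL⁻ role box $\mathcal R_k$ with $6k+1$ role names for which every non-recursive rewriting of $s\gets\neg{\geq_1}p.B$ with target $s(A)$ has size at least $2^{2^k-1}/5$.*

Part (a) follows from the proof of Theorem 1. The recursion defining $L_p^N$ has depth at most $nN$, and each step makes at most $2n$ recursive calls.

For part (b), the roles of $\mathcal R_k$ are $p$ and, for each *level* $i\in\{1,\dots,k\}$ and bit $b$, the roles $a_{i,b}$, $e_{i,b}$, $\sigma_i$ and $\rho_i$. The inclusions are $a_{i,b}\sqsubseteq\sigma_i$ and $a_{i,b}\sqsubseteq\rho_i$. The chain axioms are as follows.

- The roles $p$, $a_{i,b}$ and $\rho_i$ absorb every $\sigma_j$.
- The role $a_{i,b}$ absorbs $e_{i,b}$, and $\sigma_i$ absorbs $\rho_i$.
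- The role $\rho_i$ absorbs $\rho_j$, $e_{j,0}$ and $e_{j,1}$ for all $j\leq i$.

Let $m=2^k-1$. Give each position $t\in\{1,\dots,m\}$ the level $\lambda(t)$ for which $2^{\lambda(t)-1}$ is the largest power of two dividing $t$. Between any two positions of equal level lies one of higher level. For $x\in\{0,1\}^m$, put

$$u_x=p\;a_{\lambda(1),x_1}\cdots a_{\lambda(m),x_m},\qquad v_x=e_{\lambda(m),x_m}\cdots e_{\lambda(1),x_1}.$$

**Lemma 6.** *The role box $\mathcal R_k$ is rewritable, and $u_xv_y\in L_p$ iff $x=y$.*

*Proof.* A component $S$ contains neither $p$, which has no incoming edge, nor any $e_{i,b}$, which has no outgoing edge. Let $i$ be the highest level in $S$.

If $a_{i,b}\in S$, then $\sigma_i$ and $\rho_i$ lie in ${\uparrow}S$. The edges from $a_{i,b}$ to $\sigma_i$ and from $\sigma_i$ to $\rho_i$ then force both into $S$. If $\sigma_i\in S$, then one of its successors, $\rho_i$ or some $a_{i,b}$, lies in $S$. So $\rho_i\in S$ in every case. Since $\Gamma_S\subseteq\Gamma_{\rho_i}$, there is no obstruction.

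Lemma 1(a) gives $u_xv_x\in L_p$. Now let $u_xv_y\in L_p$. By Lemma 1(c), $v_y\in[\alpha]$ for a walk $\alpha$ whose spine is lifted from $u_x$. The first frame is $p$. Each further frame sits at the letter of some position $t$, and its vertices are among $\sigma_{\lambda(t)}$, $\rho_{\lambda(t)}$ and $a_{\lambda(t),x_t}$.

Let $i$ be the highest level for which $\rho_i$ occurs in $\alpha$, or $0$ if there is none. The roles $e_{j,b}$ have no proper super-roles and absorb nothing. So a factor of $v_y$ that lies in $K_c$ lies in $\Gamma_c^*$. In particular, for $j>i$, a letter $e_{j,b}$ can only be assigned to a vertex $a_{j,b}$. Each such vertex takes at most one letter, since adjacent letters of $v_y$ differ.

There are as many letters of level above $i$ in $v_y$ as there are positions of level above $i$. Hence a frame sits at every such position $t$, and the letters are matched to these frames in order. This gives $x_t=y_t$ for all these positions.

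It remains to show that $i=0$. Otherwise, the first occurrence of $\rho_i$ in $\alpha$ is entered by the chain edge from $\sigma_i$. Two consecutive frames then sit at positions of level $i$. Between them lies a position of higher level without a frame, a contradiction. ∎

*Proof of Theorem 3(b).* We use the standard fooling-set argument for set disjointness [17]. Fix a non-recursive rewriting of size $M$, and let $\theta\geq1$ bound the numbers in it.

Build a graph around a node $o$, using nodes that the rewriting does not mention. On the *left*, attach for each $y\in\{0,1\}^m$ exactly $\theta$ disjoint paths that end in $o$ and spell $v_y$. On the *right*, attach for each $x\in\{0,1\}^m$ exactly $\theta$ disjoint paths that start in $o$ and spell $u_x$.

For $Y,X\subseteq\{0,1\}^m$, obtain $\mathcal A(Y,X)$ by putting $A$ on the first nodes of the left paths with $y\in Y$, and $B$ on the last nodes of the right paths with $x\in X$. By Lemma 6, $\mathcal A(Y,X)$ validates the rewriting iff $X\cap Y=\emptyset$. The role atoms do not depend on $Y$ or $X$, so neither does the relation defined by any path expression.

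For each subexpression ${\geq_j}E.\psi$ of the rewriting, fix a nondeterministic automaton for $E$ with at most $2|E|$ states. The *signature* of $\mathcal A(Y,X)$ consists of the following bits, at most $5M$ in total:

- for each shape subexpression, whether $o$ satisfies it;
- for each ${\geq_j}E.\psi$, each state $q$ of its automaton and each side, whether a node on that side that satisfies $\psi$ is reached from $o$ by a walk accepted from $q$.

Suppose $\mathcal A(Y,X)$ and $\mathcal A(Y',X')$ have the same signature. We claim that in $\mathcal A(Y,X')$, the left nodes satisfy the same subexpressions as in $\mathcal A(Y,X)$, the right nodes satisfy the same as in $\mathcal A(Y',X')$, and $o$ agrees with both. We use induction on expressions, unfolding shape names. Only the case ${\geq_j}E.\psi$ needs an argument.

Let $c$ be a left node or $o$. By induction, its $E$-successors that satisfy $\psi$ and are not on the right are the same as in $\mathcal A(Y,X)$. Every walk from $c$ to the right side passes through $o$, and the states in which the automaton can reach $o$ from $c$ do not depend on $Y$ or $X$. By induction, the right nodes satisfying $\psi$ are those of $\mathcal A(Y',X')$. Since the signatures agree, $c$ has such a successor on the right in $\mathcal A(Y,X')$ iff it has one in $\mathcal A(Y,X)$. If it has one, it has at least $\theta\geq j$ in both graphs, because the copies of a path can be permuted. So $c$ satisfies ${\geq_j}E.\psi$ in both graphs or in neither. Right nodes are symmetric, and the claim follows.

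Whether a node is targeted depends only on the role atoms and its own concept atoms. Thus, if $\mathcal A(Y,X)$ and $\mathcal A(Y',X')$ validate the rewriting and have the same signature, then $\mathcal A(Y,X')$ validates it too.

Now consider the $2^{2^m}$ graphs $\mathcal A(\overline X,X)$, where $\overline X$ is the complement of $X$. They all validate the rewriting. If $X'\not\subseteq X$, then $\mathcal A(\overline X,X')$ does not. So their signatures are pairwise distinct, and $5M\geq2^m$. ∎

## 7 Discussion: towards OWL EL

*Other chain axioms.* Reversing all edges of the data gives the same results for role boxes whose chain axioms all have the form $p\circ q\sqsubseteq p$. Our proofs do not cover role boxes that mix the two forms, or general axioms $q\circ q'\sqsubseteq p$. Lemma 1 relies on every role absorbing on one side only.

*Sharing.* Theorem 3 measures path expressions as they are written in the syntax of Section 2. The unfolding involves only $nN$ different languages $L_p^h$. A serialisation that shares repeated subpaths therefore needs only singly exponential space. A validator that expands the shared subpaths again meets the lower bound.

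## 8 Conclusion and Outlook

We determined which OWL EL⁻ role boxes can be compiled into SHACL. Without an obstruction, a bounded unfolding gives non-recursive rewritings. With an obstruction, stratified recursion does not suffice either. Telling the two cases apart is coNP-complete, and non-recursive rewritings can require doubly exponential size.

A rewriting tool can thus accept cyclic role axioms and return a short obstruction when it has to refuse. It remains to be seen how deep the unfolding has to go on ontologies used in practice, and whether a similar criterion exists when roles absorb on both sides.
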